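# Exact maximin Euclidean distance Latin hypercube designs with a linear number of factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Euclidean distance between the closest two runs of an $n$-run, $m$-factor Latin hypercube design is at most $\mu=mn(n+1)/6$. We determine its exact maximum for all $n\ge12$ and $m\ge C_0n$, where $C_0$ is an absolute constant. The maximum lies between $\mu-2$ and $\mu$. It equals $\mu$ precisely when two divisibility conditions hold. The linear order of the condition on $m$ cannot be improved. More generally, in this range every nearly constant matrix satisfying the necessary congruences is the squared distance matrix of such a design. This also yields exactly orthogonal quantitative-sequence designs whose run size is linear in the number of components. The results are existence theorems, and $C_0$ is very large.

## 1 Introduction

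Computer experiments with quantitative factors commonly use Latin hypercube designs (LHDs) whose runs are as far apart as possible (Johnson et al., 1990; Morris and Mitchell, 1995). Ideally all pairs of runs are equally far apart. For example, any two rows of

$$
\begin{pmatrix}1&2&1&2&1&2\\2&1&3&4&4&3\\3&4&4&3&2&1\\4&3&2&1&3&4\end{pmatrix}
$$

have squared Euclidean distance 20, and no LHD of this size does better. We ask when such designs exist, and what the optimum is when they do not.

Wang, Liu and Xiao (2025) met this question in experiments that vary both the quantities of several components and their order of addition. Building on Wang, Xiao and Xu (2018) and Yin et al. (2023), they obtained square quantitative designs of certain orders that are exactly or asymptotically optimal under the $L_1$-distance. Under the $L_2$-distance their asymptotic guarantee is $\sqrt{2/3}$ of the upper bound. For their sequence designs they proved asymptotic orthogonality.

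Other work on the $L_2$-distance includes the connection with column correlations in Wang, Yang and Xu (2018), and the constructions of Zhou et al. (2020) and Li et al. (2021) for special sizes. Doubly transitive groups give exact equidistance with order $n^2$ factors when $n$ is a prime power. The $t$-wise uniform permutations of Kuperberg et al. (2017) give it for every $n$ with a larger polynomial number of factors. We know of no earlier result giving equidistant LHDs with $o(n^2)$ factors for all $n$.

Here we solve the maximin $L_2$ problem exactly once the number of factors exceeds a constant multiple of the number of runs. The proof uses the absorbing method (Rödl et al., 2006). Its last stage pushes errors into nested sets, as in iterative absorption (Glock et al., 2023). The main difficulty is to correct order $n^2$ quadratic equations exactly using only $O(n)$ permutations.

Section 2 gives the criteria and their arithmetic constraints. Section 3 states the main results and the construction. Section 4 treats quantitative-sequence (QS) designs, and Section 5 discusses what remains open. Appendix A tabulates the optimum, and Appendix B contains the proofs.

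## 2 Optimality criteria

### 2.1 The criterion for a quantitative design X

An LHD$(n,m)$ is an $n\times m$ matrix $X$ whose columns are permutations of $1,\dots,n$. Put

$$S_{ab}=\sum_j(x_{aj}-x_{bj})^2,\qquad d_2^2(X)=\min_{a\ne b}S_{ab},\qquad \mu=\frac{mn(n+1)}6,\qquad \nu=\frac{m(n^2-1)}{12}.$$

The off-diagonal entries of $S$ have average $\mu$ (Zhou and Xu, 2015). Hence $d_2^2(X)\le\mu$, with equality exactly when $X$ is equidistant. Coming within a bounded amount of $\mu$ requires many factors.

**Lemma 1.** If $m\le n-2$, then $d_2^2(X)<\mu-m/6$.

### 2.2 Arithmetic constraints

Let $S$ be a symmetric integer matrix with zero diagonal and off-diagonal average $\mu$. Put $g_a=n^{-1}\sum_bS_{ab}-\nu$. Call $S$ *admissible* if some $p\in\{0,1\}^n$ satisfies

$$S_{ab}\equiv p_a+p_b,\qquad g_a\equiv np_a+\frac{m(n+1)^2}4,\qquad \sum_ap_a\equiv\frac{mn(n+1)}2 \pmod 2. \tag{1}$$

Rational numbers are congruent modulo 2 when their difference is an even integer.

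Let $J$ be the all-ones matrix and $\Pi=I-J/n$. Let $\mathcal E$ be the space of symmetric matrices with zero row sums and zero trace. Let $\Lambda\subset\mathcal E$ consist of the integer matrices with even diagonal. The *Gram matrix* of $X$ is $YY^T$, where $Y$ is $X$ with $(n+1)/2$ subtracted from each entry.

**Lemma 2.** (i) The squared distance matrix of an LHD is admissible, with $p$ the parities of its row sums.

(ii) Suppose $S$ is admissible with vector $p$, and put $G=-\Pi S\Pi/2$. Then $YY^T-G\in\Lambda$ for every LHD$(n,m)$ with row-sum parities $p$.

(iii) Any $m-2$ columns can be completed to an LHD with any prescribed parities satisfying the last congruence in (1).

### 2.3 The criterion for a sequence design O

A sequence design for $m$ components has rows that are permutations of $1,\dots,m$. Wang, Liu and Xiao (2025) measure its orthogonality by the average absolute correlation $r_{ave}(O)$ between columns. The row sums are constant. So when the columns have equal variances, the correlations average $-1/(m-1)$ and $r_{ave}(O)\ge1/(m-1)$.

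We call $O$ *exactly orthogonal* if its columns have equal means and variances and every correlation is $-1/(m-1)$. Its first and second moments then agree with those of the full $m!$-run design.

## 3 Optimal LHDs with m ≥ C₀n factors

### 3.1 The main results

**Theorem 1.** There is an absolute constant $C_0$ with the following property. If $n\ge4$ and $m\ge C_0n$, then every admissible $S$ with $|S_{ab}-\mu|\le n^2$ for all $a\neq b$ is the squared distance matrix of an LHD$(n,m)$.

**Corollary 1.** Let $n\ge4$ and $m\ge C_0n$. An $L_2$-equidistant LHD$(n,m)$ exists if and only if both of the following hold:

(i) $3$ divides $m(n+1)$;

(ii) $m$ is even or $n\equiv3\pmod4$.

Together with Lemma 1, this shows that the least number of factors of an $n$-run equidistant LHD has order $n$.

**Theorem 2.** Let $n\ge12$ and $m\ge C_0n$. For even $n$, define $f\in[0,2)$ by $f\equiv m(n^2-4)/12\pmod2$. The maximum of $d_2^2(X)$ over all LHD$(n,m)$ is

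$$
d^*=\begin{cases}
2\lfloor\mu/2\rfloor,& n\text{ odd},\ \nu\in\mathbb Z,\\
\mu-1,& n\text{ odd},\ \nu\notin\mathbb Z,\\
2\lfloor(\mu-f)/2\rfloor,& n\text{ and }m\text{ even},\\
\lfloor\mu-\max(f,1/2)\rfloor,& n\equiv2\pmod 4,\ m\text{ odd},\\
\lceil\mu-f\rceil-1,& n\equiv0\pmod 4,\ m\text{ odd}.
\end{cases}
$$

**Example 1.** For $n=12$, the bound $\mu=26m$ is always an integer. For large $m$ it is attained only when $6\mid m$. The optimum is $26m-1$ when $m\equiv5\pmod6$, and $26m-2$ in the other four residue classes.

### 3.2 The construction

From now on columns are centred. Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the largest Euclidean norm of a row.

The *defect* of a list of $\ell$ columns is its Gram matrix minus $\ell n(n+1)\Pi/12$. It lies in $\mathcal E$. The list is *tame* if its defect has $\rho=O(n^{5/2})$.

A *system* is a list of columns, called its rest state, together with alternative states. Each state has the same number of columns and the same row-sum parities. The *effect* of a state is its Gram matrix minus that of the rest state.

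In the following propositions $n$ is sufficiently large, and all implied constants are absolute.

**Proposition 1 (fillers).** If $4\mid N$ and $4n\le N\le8n$, there is a tame list of $3N$ columns.

**Proposition 2 (coarse system).** There are an absolute constant $\eta>0$ and a system of $O(n)$ columns with tame rest state such that the following holds. Every $E\in\mathcal E$ with $\|E\|_F\le\eta n^3$ and $\rho(E)\le n^{2.6}$ is within $O(n^{2.9995})$ of an effect in operator norm.

**Proposition 3 (fine system).** There is a system of $O(n)$ columns with tame rest state such that every $E\in\mathcal E$ with $\|E\|\le n^{2.9995}\log n$ is within $n^{1.001}$ of an effect in operator norm.

**Proposition 4 (exact system).** There is a system of $O(n)$ columns for which every $E\in\Lambda$ with $\rho(E)\le n^{1.001}$ is an effect. Its rest state has defect $E_1+E_2$, where $E_1,E_2\in\mathcal E$, $\rho(E_1)=O(n^{5/2})$ and $\|E_2\|\le n^{2.995}$.

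The designs of Theorem 1 are obtained in three steps.

**Step 1.** Juxtapose several coarse systems, one fine system, one exact system and fillers. Use two further columns to set the parities.

**Step 2.** Use the coarse systems and then the fine system to bring the Gram matrix within $n^{1.001}$ of its target.

**Step 3.** Remove the remaining error with the exact system.

## 4 Orthogonal QS designs of linear run size

In this section $n$ is the run size of a QS design $(X,O)$, and $m$ is its number of components. Transposing an equidistant LHD gives the sequence part.

**Corollary 2.** Let $m\ge4$.

(i) If $12\mid n$ and $n\ge2C_0m$, there is an exactly orthogonal $n$-run sequence design.

(ii) Let $2^t$ be the least power of two that is at least $m$. If $3\cdot2^{t+1}$ divides $n$ and $n\ge4C_0m$, there is a QS design in which $X$ is an LHD with uncorrelated columns, $O$ is exactly orthogonal, and every column of $X$ is uncorrelated with every column of $O$.

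Read as vectors of component positions, the rows of $O$ give the same per-run information as the full design under the first-order position model of Stokes and Xu (2022). Component orthogonal arrays (Yang et al., 2021) also have this property, but need at least $m(m-1)$ runs.

## 5 Discussion

For $m\ge C_0n$, the only obstructions to prescribing nearly equal Euclidean distances are the congruences (1). Lemma 1 shows that a linear number of factors is needed.

The constant $C_0$ obtained here is far too large for practical use. In particular, the results do not settle the square case $n=m$. We also do not claim that the designs of Corollary 2 are pair-balanced or marginally coupled. Finding the least possible $C_0$, and combining those two properties with exact orthogonality, are left open.

## Appendix A. Catalogue of optimal values

The table lists $\mu-d^*$ under the assumptions of Theorem 2. Its columns are the residues of $m$ modulo 6.

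| $n \bmod 12$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| 0 | 0 | 2 | 2 | 2 | 2 | 1 |
| 1 | 0 | 1/3 | 2/3 | 1 | 4/3 | 5/3 |
| 2, 5 | 0 | 1 | 0 | 1 | 0 | 1 |
| 3 | 0 | 1 | 1 | 0 | 1 | 1 |
| 4 | 0 | 4/3 | 2/3 | 2 | 4/3 | 5/3 |
| 6 | 0 | 1 | 2 | 1 | 2 | 2 |
| 7 | 0 | 4/3 | 2/3 | 0 | 4/3 | 2/3 |
| 8 | 0 | 2 | 0 | 2 | 0 | 2 |
| 9 | 0 | 1 | 1 | 1 | 1 | 1 |
| 10 | 0 | 4/3 | 2/3 | 1 | 4/3 | 2/3 |
| 11 | 0 | 0 | 0 | 0 | 0 | 0 |

## Appendix B. Proofs

Write $u\circ v=uv^T+vu^T$, and let $e_a$ be the coordinate vectors. The letter $C$ denotes absolute constants that may change between occurrences.

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Put $d=d_2^2(X)$ and $B=S-d(J-I)$. The entries of $B$ are nonnegative and sum to $n(n-1)(\mu-d)$. The matrix $2YY^T=d\Pi-\Pi B\Pi$ has a null vector orthogonal to $\mathbf 1$. Hence $d\le\|B\|\le n(n-1)(\mu-d)$, which gives $\mu-d\ge\mu/(n^2-n+1)>m/6$. ∎

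*Lemma 2.* The matrix $G=-\Pi S\Pi/2$ has zero row sums, diagonal $g$ and trace $n\nu$. Also $S_{ab}=g_a+g_b-2G_{ab}$. For an LHD, $G=YY^T$ and

$$g_a=\sum_jx_{aj}^2-(n+1)\sum_jx_{aj}+m(n+1)^2/4.$$

Since $x^2\equiv x\pmod 2$, part (i) follows.

Two admissible matrices with the same $p$ have even differences in $S$ and in $g$. Their matrices $G$ therefore differ by an element of $\Lambda$, proving (ii).

The odd levels of a column can occupy any $\lceil n/2\rceil$ rows. Every set of even size is the symmetric difference of two such sets. This proves (iii). ∎

### B.2 Insertion columns and the proof of Proposition 1

For $4\mid N$ and $4n\le N\le 8n$, there is an $n\times N$ sign matrix $H$ with $HH^T=NI$. We follow the idea of de Launey and Gordon (2001). Every large odd integer is a sum of three primes, each asymptotic to one third of it (Haselgrove, 1951). Apply this to $N/2-3$. Paley's constructions give a Hadamard matrix of order $2(q+1)$ for every odd prime $q$. Juxtapose $n$ rows from each of the three matrices.

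Given an order $\omega$ of the rows and signs $\sigma$, build a column by inserting the rows in that order. Row $a$ goes at the right end if $\sigma_a=1$, and at the left end otherwise. Its final centred level is

$$\tfrac12\Big((\omega_a-1)\sigma_a-\sum_{b:\,\omega_b>\omega_a}\sigma_b\Big)=:\tfrac12(\Gamma\sigma)_a .$$

The columns of $\Gamma$ are Helmert contrasts, so $\|\Gamma\|\le n$. Call $\Gamma H/2$ an *insertion array*. Its operator norm is $O(n^{3/2})$, and its Gram matrix is $N\Gamma\Gamma^T/4$. Here

$$(\Gamma\Gamma^T)_{aa}=\omega_a^2+O(n),\qquad(\Gamma\Gamma^T)_{ab}=n+1-2\max(\omega_a,\omega_b)\quad(a\neq b).$$

Every order $\omega$ has two companions $\omega',\omega''$ such that

$$\omega_a^2+\omega_a'^2+\omega_a''^2=n^2+O(n^{3/2})\quad\text{for all }a.$$

Indeed, sample $n$ uniform points on the unit sphere in $\mathbb R^3$. By Archimedes' theorem each absolute coordinate is uniform on $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with positive probability all ranks are within $C\sqrt n$ of $n$ times the corresponding absolute coordinates. Label the points so that the first ranking is $\omega$.

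The three insertion arrays together have a defect with off-diagonal entries $O(n^2)$. Its diagonal is constant up to $O(n^{5/2})$ and sums to zero. The list is therefore tame, proving Proposition 1. ∎

We need one variant. Pair the rows, leaving one at level zero if $n$ is odd. For a pair $e=\{a,a'\}$, put $u_e=e_a-e_{a'}$. Assign the positive levels $\lambda_e$ bijectively to the pairs, and give each pair its own row of $H$. The columns $\sum_eH_{ej}\lambda_eu_e$ form a *mirror array*.

These are insertion columns in which partners are inserted consecutively with opposite signs. Giving partners equal signs produces a second array. The two Gram matrices sum to $N\Gamma\Gamma^T/2$. Thus **every insertion array or mirror array extends to a tame list of $O(n)$ columns**. From now on $N=4n$.

### B.3 Gadgets

A *block of step $s$* in a column is a set of rows whose levels form an arithmetic progression with difference $s$. An *ordering* of the block assigns to its rows that progression, centred at zero. Given disjoint blocks, a *pattern* is a sum of orderings, one on each block.

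Take two columns $y+\pi^\circ$ and $y'+\pi^\circ$ with common blocks of step $s$. Here $\pi^\circ$ is a pattern, and $y,y'$ are constant on each block. Put $v=y-y'$ and $c=640$. The associated *gadget* consists of the columns

$$y+\pi_i,\qquad y'-\pi_i\qquad(1\le i\le c),$$

where the $\pi_i$ are arbitrary patterns. Its rest state is $\pi_i=(-1)^i\pi^\circ$. The row sums do not depend on the state. With $\delta=\sum_i\pi_i$, the effect is

$$v\circ\delta+2\sum_i\big(\pi_i\pi_i^T-\pi^\circ\pi^{\circ T}\big). \tag{2}$$

We call the second term the *noise*.

**Lemma 3.** Suppose all blocks have at least $w\ge64$ rows. Let $\bar\delta$ be a real vector supported on the blocks, with zero block sums and $\|\bar\delta\|_\infty\le3sw$. There is a random state, independent between blocks, such that

$$\mathbb E\pi_i=\bar\delta/c,\qquad \delta\in s\mathbb Z^n,\qquad \|\delta-\bar\delta\|_\infty<s.$$

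*Proof.* We may take $s=1$ and consider one block, whose size we call $w$. Let $t_k$ be the partial sums of $\bar\delta$, and let $u$ be uniform on $[0,1)$. Put $\delta_k=\lfloor t_k+u\rfloor-\lfloor t_{k-1}+u\rfloor$. This is an unbiased rounding with zero sum.

Reorder the rows so that all partial sums $q_k$ of $\delta$ have modulus at most $4w$. Then $\delta=\sum_kq_k(e_k-e_{k+1})$. Split each $q_k$ into 20 integers of modulus at most $w/4$, and split the indices $k$ by residue modulo 16. This writes $\delta$ as a sum of 320 vectors. Each has the form $\sum f_{ab}(e_a-e_b)$ over at most $w/8$ disjoint pairs, with $0<|f_{ab}|\le w/4$.

Each such vector is a difference of two orderings. Place its pairs successively at distances $|f_{ab}|$. At least $3w/4$ positions are available for a pair, and earlier pairs exclude fewer than $w/2$. Complete the ordering arbitrarily, then exchange the members of every pair to obtain the second ordering.

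The negative of an ordering is an ordering, so $\delta$ is a sum of 640 orderings. List them in uniformly random order. ∎

### B.4 Proofs of Propositions 2 and 3

Define $\|E\|_*=n^{1/4}(\sum_a|E_a|^4)^{1/4}$, where $|E_a|$ is the Euclidean norm of row $a$. Then

$$\|E\|_F\le\|E\|_*\le\sqrt n\,\rho(E),\qquad \rho(E)\le n^{-1/4}\|E\|_* .$$

**Lemma 4.** There are $O(1)$ involutions $\tau_i$, each with at most one fixed point, and linear maps $E\mapsto F_i$ on $\mathcal E$ such that

$$E=\sum_i(F_i+F_i^T),\qquad \tau_iF_i=F_i=-F_i\tau_i,\qquad \mathbf 1^TF_i=0.$$

The row of $F_i$ at a fixed point is zero. Moreover,

$$\|F_i\|_F\le C\|E\|_F,\qquad\|F_i\|_*\le C\|E\|_*,\qquad\|F_i\|\le C\log n\,\|E\|. \tag{3}$$

*Proof.* First let $n$ be even. Kassabov (2007) gives generating sets of bounded size for the alternating groups with the following property. In any unitary representation without nonzero invariant vectors, every unit vector is moved by some generator through at least an absolute positive distance.

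Every even permutation is a product of at most eight fixed-point-free involutions. To see this, write it as a product of two involutions. If both are odd, split one transposition from each, and insert twice a transposition disjoint from those two. This gives at most four even involutions. Each is a product of two fixed-point-free involutions: use $(ab)(cd)=(ac)(bd)\cdot(ad)(bc)$, and pair the remaining points identically in both factors.

Let $\tau_1,\dots,\tau_k$ be the involutions so obtained from the generators, and put

$$\mathcal AM=\frac1{2k}\sum_i(M+\tau_iM\tau_i).$$

This is an average of orthogonal projections, and $\langle M,M-\mathcal AM\rangle=(4k)^{-1}\sum_i\|M-\tau_iM\tau_i\|_F^2$. Let $\mathcal P$ project orthogonally off the invariant matrices, which are spanned by $I$ and $J$. Then $\mathcal A^t\mathcal P$ has norm at most $\theta^t$ for $\|\cdot\|_F$, where $\theta<1$ is absolute.

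Its norm for $\rho$ is at most 2. Riesz–Thorin interpolation between $\ell_2(\ell_2)$ and $\ell_\infty(\ell_2)$ (Benedek and Panzone, 1961) bounds its norm for $\|\cdot\|_*$ by $C\theta^{t/2}$. For $E\in\mathcal E$ we also have $\|\mathcal A^tE\|\le\min(1,\sqrt n\,\theta^t)\|E\|$.

Hence $B=\sum_{t\ge0}\mathcal A^tE$ satisfies the three bounds in (3). Since $E=B-\mathcal AB$, we may take $F_i=(I+\tau_i)B(I-\tau_i)/(4k)$.

Now let $n$ be odd. Let $u$ be the uniform probability vector on rows $4,\dots,n$. Put $Q_\alpha=(e_\alpha-u)e_\alpha^T$ for $\alpha=1,2,3$, and $Q_0=I-Q_1-Q_2-Q_3$. Then $E$ is the sum of the symmetric parts of the matrices $Q_\alpha EQ_\beta^T$. Each part has zero row sums and vanishes on one of the first three rows.

Make each part traceless by subtracting a multiple of the centring matrix on rows $4,\dots,n$. These corrections sum to zero. All the operations are bounded in the three norms. Apply the even case to each part. ∎

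**One round of correction.** Put $W=\lceil n^{0.0002}\rceil$, and take positive integers $L,s$ with $sW^3\le L\le n/10$. Divide the $h=\lfloor n/2\rfloor$ positive levels as follows:

1. Split them into an even number of intervals with lengths in $[L,2L]$.
2. Split each interval into windows with lengths in $[sW,2sW]$.
3. Split each window into its residue classes modulo $s$.

Each class has between $W$ and $2W$ levels.

Fix an involution $\tau_i$. Assigning its pairs to the positive levels partitions the pairs into classes. Let $P$ average over these classes. For a uniformly random assignment and a zero-sum vector $x$ on the pairs,

$$\mathbb E|Px|^2=\frac{\#\text{classes}-1}{h-1}|x|^2\le|x|^2/W.$$

Taking independent assignments and summing over a basis, we find $t=O(1)$ assignments for which $R=P_t\cdots P_1$ has norm at most $n^{-2}$ on zero-sum vectors. Therefore

$$F_i=\sum_{l=1}^t(I-P_l)P_{l-1}\cdots P_1(I-R)^{-1}F_i .$$

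Each summand $F$ satisfies (3), and its columns have zero class sums for the corresponding assignment.

For each involution and each of its assignments $\lambda$, obtain $\lambda'$ by interchanging the first two intervals, the next two, and so on. Then $d_e=\lambda_e-\lambda'_e$ satisfies $L\le|d_e|\le2L$. Corresponding columns of the two mirror arrays define $N$ gadgets. Their blocks are the rows occupying a class of levels or its negative. Their vectors $v$ form a matrix $V$ with

$$v_j=\sum_eH_{ej}d_eu_e,\qquad VV^T=N\sum_ed_e^2u_eu_e^T.$$

The rest state consists of $O(1)$ mirror arrays, which we extend to a tame list. We also allow states in which rows of $H$ are negated in these gadgets. This preserves the Gram matrix of each mirror array. It preserves parities because $2\lambda_e$ is an integer and the row sums of $H$ are even.

For a summand $F$, put $\Delta=F(VV^T)^+V$, where $+$ denotes the pseudoinverse. Then $\Delta V^T=F$. Every block contains one row from each pair of a class, so the columns of $\Delta$ have zero block sums. Define

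$$\mathcal Q(E)=\frac2c\sum\Delta\Delta^T=\frac2c\sum F(VV^T)^+F^T,$$

summing over all summands. This does not depend on the signs of the rows of $H$.

**Lemma 5.** Suppose each summand has $\rho(F)\le nLsW/\log n$ and $\|F\|=O(nL^2)$. Then some effect is within $CnLs\sqrt W$ of $E+\mathcal Q(E)$ in operator norm.

*Proof.* Column $j$ of $\Delta$ is $\sum_eH_{ej}Fu_e/(2Nd_e)$. Negate the rows of $H$ at random. By Hoeffding's inequality, some choice makes every entry at most $C\rho(F)\sqrt{\log n}/(nL)\le sW$ in modulus.

Apply Lemma 3 independently to the columns of $\Delta$. Write the matrix of the $i$th patterns as $\Delta/c+M_i$, and put $M=\sum_iM_i$.

Consider an $n\times N$ random matrix whose restrictions to blocks of columns are independent, have mean zero, and have norm at most $b$. Hoeffding's inequality and a $1/4$-net of each unit sphere bound its operator norm by $Cb\sqrt n$ with probability $1-o(1)$. We may thus arrange

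$$\|M\|\le Cs\sqrt{nW},\qquad\|M_i\|\le Cs\sqrt{nW^3}.$$

By (2), each summand contributes to the difference between the effect and $E+\mathcal Q(E)$ the matrix

$$(V+2\Delta/c)M^T+M(V+2\Delta/c)^T+2\sum_iM_iM_i^T-2c\sum_j\pi_j^\circ\pi_j^{\circ T}.$$

Both $\|V\|$ and $\|\Delta\|$ are $O(\sqrt nL)$. Orthogonality of $H$ bounds the last term by $Cn(sW)^2$. The claim follows from $sW^3\le L$. ∎

*Proof of Proposition 2.* Take $L=\lfloor n/10\rfloor$ and $s=\lfloor L/W^3\rfloor$. Put $\mathcal Q_0=\mathcal Q-(\operatorname{tr}\mathcal Q)\Pi/(n-1)$, which takes values in $\mathcal E$. By (3),

$$\|\mathcal Q_0(E')\|_F\le C\|E'\|_F^2/n^3,\qquad\|\mathcal Q_0(E')\|_*\le C\|E'\|_*\|E'\|_F/n^3.$$

For small $\eta$, the continuous map $E'\mapsto E-\mathcal Q_0(E')$ therefore preserves the compact convex set

$$\{E'\in\mathcal E:\ \|E'\|_F\le2\eta n^3,\ \|E'\|_*\le2n^{3.1}\}.$$

Let $E'$ be a fixed point, given by Brouwer's theorem. Its summands have $\rho(F)\le Cn^{2.85}$ and $\|F\|\le Cn^3$, so Lemma 5 applies. Also $\|E'+\mathcal Q(E')-E\|=O(n^2)$. Finally, $nLs\sqrt W=O(n^{2.9995})$. ∎

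*Proof of Proposition 3.* If $\|E\|\le nLsW^{3/4}$, then (3) verifies the hypotheses of Lemma 5 and gives $\|\mathcal Q(E)\|\le Cns^2W^2$. One round therefore leaves an error in $\mathcal E$ of norm at most $CnLs\sqrt W$.

Start with the values of $L,s$ used in Proposition 2. For successive rounds, each on fresh columns, replace $s$ by $\lceil s/W^{1/5}\rceil$ until $s=1$. Then replace $L$ by $\max(W^3,\lceil L/W^{1/5}\rceil)$ until $L=W^3$.

The product $Ls$ falls by a factor of at most $W^{1/5}$ each time. Thus each remaining error satisfies the hypothesis of the next round. There are $O(1)$ rounds, and the last error is at most $CnW^{3.5}\le n^{1.001}$. ∎

### B.5 Proof of Proposition 4

We first describe two exact operations.

**Switches.** For distinct rows define

$$Q(a,b;c,d)=(e_a-e_b)\circ(e_c-e_d),\qquad R(a,b;c)=(e_a-e_b)\circ(e_a+e_b-2e_c).$$

Place the rows concerned in an arithmetic progression of step $s$, with $\{a,b\}$ as a block. Exchanging $c,d$, or moving $c$ across this block, gives a second column. Use only the pair of columns $y+\pi,\ y'-\pi$, with $\pi=\pm s(e_a-e_b)/2$. Changing the sign changes the Gram matrix by exactly $\pm s^2Q$ or $\pm s^2R$, and preserves the row sums.

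Take $s=1,2,4,\dots$ up to $n/4$ and use base-four expansions. Then $O(M+\log n)$ such pairs realize every integer multiple of a given $Q$ or $R$ with coefficient at most $Mn^2$ in modulus.

Any $E\in\Lambda$ supported on $r\ge4$ rows, labelled $1,\dots,r$, can be cleared as follows:

1. Clear the diagonal with $R(a,1;c)$, choosing $c\in\{2,3\}\setminus\{a\}$.
2. For $4<a<b$, clear entry $(a,b)$ with $Q(a,1;b,2)$.
3. For $a>4$, use $Q(a,2;1,4)$, $Q(a,1;2,4)$ and $Q(a,1;3,4)$. Entry $(a,4)$ then vanishes because the row sum is zero.
4. The remaining $4\times4$ matrix is an integer combination of $Q(1,3;2,4)$ and $Q(1,2;3,4)$.

If the initial entries are at most $n^2$, the coefficients are $O(n^2)$ in the first two parts, $O(rn^2)$ in the third and $O(r^2n^2)$ in the fourth. So a fixed system of $O(r^2\log n)$ columns clears every such matrix.

**Row devices.** Take a column and delete two rows $x,z$. Suppose we are given disjoint blocks of consecutive remaining rows, with sizes in $[w,2w]$ and $w\ge n^{0.1}$. Reinsert $z$ at the left end and $x$ at a gap outside the blocks. We can do this at distances

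$$1=L_0<L_1<\dots<L_t=n-1,\qquad L_{i+1}\le3wL_i,\qquad t\le10.$$

Exchanging $x,z$ gives a gadget with $v=L_i(e_x-e_z)$. These $t+1$ gadgets form a *row device*.

Let $\delta$ be an integer vector supported on the blocks, with zero block sums and $\|\delta\|_\infty\le nw$. Apply Lemma 3 to $\delta/L_t$ in the last gadget. Subtract $L_t$ times the rounded vector from $\delta$, and treat the remainder in the preceding gadget. Continue down to $L_0=1$, where no rounding occurs. The effect is exactly

$$(e_x-e_z)\circ\delta+\text{noise}. \tag{4}$$

The noise is supported on the rows in the blocks and has entries $O(w^2)$. The patterns are independent between blocks. Since all remainders have mean zero, every pattern has mean zero except in the last gadget, where the mean is $\delta/(c(n-1))$.

**Parameters.** For $0\le j\le51$, let $Z_j$ be the last $\lceil n^{1-j/100}\rceil$ rows. Put $Z=Z_{51}$, $r=|Z|$, and

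$$k_j=\lceil n^{j/100}\rceil,\qquad w_j=\lceil\max(n^{0.1},k_jn^{-0.025})\rceil,\qquad U=\lceil n^{0.48}\rceil,\qquad T=n^{0.96}.$$

The *depth* of a row $a$ is the largest $j$ with $a\in Z_j$. Write $\kappa_a=k_j$ for this $j$. Then $\sum_a\kappa_a=O(n)$. Call $j$ *small* if $w_j=\lceil n^{0.1}\rceil$.

Give each $x\notin Z$ two distinct anchors $z(x),z'(x)\in Z$. By greedy balancing, the rows having any given anchor can be made to have total weight $\sum\kappa_x=O(k_{51})$.

Let $E^0\in\Lambda$ satisfy $\rho(E^0)\le n^{1.001}$. We add effects until the current matrix $E$, initially $E^0$, is zero. This suffices, since the hypothesis is symmetric under negation. All rest states below are chosen independently of $E^0$.

**Stage A: off-diagonal entries outside $Z$.**

*The devices.* For $j\le50$, use the following insertion order. First insert half of $Z_{j+1}$. Next insert the rows of depth $j$ in decreasing order, with the other half of $Z_{j+1}$ spread evenly among them. Insert all other rows last. Negate the rows of $H$ at random.

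For each $x\notin Z$ and each $j$ from the depth of $x$ to 50, make $\kappa_x$ devices of *type $j$* with rows $x,z(x)$. Each is based on a column of this insertion array. There are $O(n)$ devices, so $O(1)$ copies of each array supply all their columns.

If $x$ has depth $j$, the moving rows of the device are those inserted before $x$. Otherwise they are $Z_j$. In both cases omit $z(x)$. The moving rows form an interval of at least $r/3$ rows, all with indices greater than $x$.

Cut this interval into stretches with lengths in $[U,2U]$. Shuffle each stretch uniformly and independently, then cut it into blocks with sizes in $[w_j,2w_j]$. Call the moving rows in $Z_{j+1}$ *sinks*. With probability $1-o(1)$:

- **(a)** Every block $B$ contains at least $|B|n^{-0.01}/C$ sinks.
- **(b)** Any two rows share a block in $O(n^{0.62})$ devices of small type.
- **(c)** The sum of $\pi^\circ\pi^{\circ T}$ over all gadgets of small type has off-diagonal entries $O(n^{0.82})$.

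For (a), a stretch contains, apart from the anchor, all rows of one sign from an interval of at least $U/3$ insertion times. Sinks have density at least $n^{-0.01}/C$ in that interval. Apply Hoeffding's inequality to the signs, and then the hypergeometric tail bound to the shuffle. For (b), each device independently puts two given rows in one block with probability $O(n^{0.1}/U)$. For (c), use (b) for terms within a block. Conditional on the blocks, the other terms are independent between devices, centred and $O(n^{0.2})$, so Hoeffding's inequality applies. Fix a choice satisfying (a)–(c).

*The elimination.* Process $x=1,\dots,n-r$ in order. In the turn of $x$, process the types $j$ in increasing order. For each $b>x$ of depth $j$, split $-E_{xb}$ as evenly as possible into $\kappa_x$ integers, one for each device. In each block, distribute the negative of the resulting sum evenly among the sinks, again in integers. Apply (4) to the resulting vectors $\delta$.

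This clears the entries $(x,b)$ of depth $j$ and disturbs no entry cleared earlier. We show that the choices can be made so that, at the start of every turn,

$$|E_{xb}-E^0_{xb}|\le\kappa_x\kappa_bT\qquad(b>x,\ b\notin Z). \tag{5}$$

Stop the process if (5) fails.

Suppose (5) holds for $x$. On any block $B$,

$$\sum_{b\in B}|E^0_{xb}|\le\sqrt{|B|}\,n^{1.001}\le|B|T.$$

By (a) and induction over the boundedly many types, each sink receives at most $Ck_{j+1}T$ from a device of type $j$. Thus $\|\delta\|_\infty\le n^{1.001}+Ck_{j+1}T\le nw_j$, as (4) requires. Moreover every device satisfies

$$|\delta_b|\le|E^0_{xb}|/\kappa_x+C\kappa_bT. \tag{6}$$

In particular, the sum of $\delta_b^2$ over all devices used is at most $Cn\kappa_b^2T^2$.

Fix $a<b$ with $a\notin Z$. Every device whose noise affects $(a,b)$ is used before the turn of $a$. If the process reaches that turn, their noise has three parts.

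- Types that are not small contribute at most $Cnw_j^2\le C\kappa_a\kappa_bn^{0.95}$, since their moving rows lie in $Z_j$.
- For small types, rest-state terms and terms with $a,b$ in one block contribute $O(n^{0.82})$, by (b) and (c).
- For every other device, the term $2\sum\pi_a\pi_b$ has conditional mean $2\delta_a\delta_b/(c(n-1)^2)$. By Cauchy–Schwarz, these means total at most $C\kappa_a\kappa_bT^2/n=C\kappa_a\kappa_bn^{0.92}$ in modulus.

The deviations from those conditional means form a martingale with $O(n)$ increments of size $O(n^{0.2})$. By Azuma's inequality, with positive probability all these stopped martingales end at modulus at most $n^{0.71}$.

On that event the total noise at $(a,b)$ is at most $\kappa_a\kappa_bT$. When $b\notin Z$, nothing else changes this entry before the turn of $a$. So (5) holds by induction, and the process finishes.

Now $E_{ab}=0$ for distinct $a,b\notin Z$. The linear terms charged to an anchor $z$ change entry $(a,z)$ by at most

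$$C\sum_{x:\,z(x)=z}\big(|E^0_{xa}|+\kappa_x\kappa_aT\big)\le C\sqrt{k_{51}}\,n^{1.001}+Ck_{51}\kappa_aT.$$

Adding sink loads and noise gives the following bounds, for $a\notin Z$ of depth $j$ and $z,z'\in Z$:

$$|E_{aa}|\le Cnw_j^2,\qquad|E_{az}|\le C\kappa_an^{1.47},\qquad|E_{zz'}|\le Cn^{1.98}. \tag{7}$$

The first and third bounds use only the trivial estimate $O(w_i^2)$ for the noise of a device of type $i$.

**Stage B: diagonal entries outside $Z$.** Put $\beta=\lceil n^{0.001}\rceil$. Give each $x\notin Z$ a set $A_x$ of $2\beta$ rows of $Z$. Assign these sets cyclically, so that each row belongs to $O(\beta|Z_j|/r)$ of the sets for depth $j$.

For $x$ of depth $j$, let $t=O(1)$ be least with $\beta^{2t}\ge n^{1.001}w_j^2$. For each $0\le l<t$, take four pairs of columns $y\pm\pi$ whose only block is $\{x\}\cup A_x$, with step $\beta^l$. These blocks fit because $\beta^t=o(n)$.

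A pair contributes $2\pi_x^2$ to entry $(x,x)$, besides a fixed term. Here $\pi_x/\beta^l$ can be any integer in $[-\beta,\beta]$. By Lagrange's four-square theorem and expansion in base $\beta^2$, the total can be any even integer in $[0,2\beta^{2t})$. Choose a rest state in the middle of this range. The entry $E_{xx}$ is even, so by (7) it can be cleared.

The other changes lie within $\{x\}\cup A_x$. They are at most $C\beta^{2t}\le Cn^{1.003}w_j^2\le C\kappa_xn^{1.47}$. Thus the second bound in (7) persists, and entries in $Z\times Z$ are $O(n^{1.981})$.

**Stage C: entries between $Z$ and its complement.** Each row $x\notin Z$ is now an integer vector on $Z$ with zero sum. Write its negative as $\delta'+\delta''$, where both vectors have zero sum, $\delta'_{z(x)}=0$ and $\delta''_{z'(x)}=0$. This is possible with $\delta''$ supported on $z(x)$ and a third row.

Split each of the two vectors into $\kappa_x$ zero-sum integer vectors with entries $O(n^{1.47})$. Explicitly, if $q_k$ are its partial sums, use the partial sums $\lfloor(q_k+l)/\kappa_x\rfloor$ for $0\le l<\kappa_x$.

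Realize these vectors with row devices whose single block is $Z$ minus the relevant anchor. Base the devices on insertion arrays with $Z$ inserted first. Their capacity $n(r-1)$ is sufficient.

This clears every row outside $Z$. On $Z\times Z$, the noise adds $O(nr^2)$ and the anchor terms add $O(k_{51}n^{1.47})$. All remaining entries are therefore at most $n^2$.

**Stage D: entries within $Z$.** All states used so far preserve row sums, so $E\in\Lambda$. Clear it with the $O(r^2\log n)=o(n)$ switch columns.

**The rest state.** Obtain the columns for Stages B and D from insertion arrays as well. Relocate the specified rows and keep the others in order. Retain unused columns, and extend every original insertion array to a tame list. There are $O(n)$ columns in total. Let $Y_0$ be this tame list, and let $Y_0+\Xi$ be the rest state.

Suppose at most $g$ rows are relocated in each column, and each row is relocated at most $f$ times. The relocated entries have operator norm at most $n\sqrt{gf}$, by the row and column sum bound. The other entries move by at most $g$, contributing $O(gn)$.

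In Stages A–C, $g=O(\beta)$ and $f=O(\beta n^{0.51})$. In Stage D, $g\le4$ and $f=O(n^{0.98}\log n)$. Shuffles and reversals in Stages A and C move each entry by $O(n^{0.49})$, contributing $O(n^{1.49})$ in Frobenius norm.

Hence $\|\Xi\|=O(n^{1.49}\log n)$. Since $\|Y_0\|=O(n^{3/2})$, the two Gram matrices differ by an element of $\mathcal E$ of norm at most $n^{2.995}$. ∎

### B.6 Proof of Theorem 1 and Corollary 1

We first determine when the matrix with all off-diagonal entries $\mu$ is admissible. It has $g_a=\nu$. The first congruence in (1) requires that $\mu$ be an even integer and $p$ be constant. For odd $n$, the remaining requirement is $\nu\in\mathbb Z$. For $n=2h$, it is that $m(h^2-1)/3$ and $mh$ be even integers. These are exactly the conditions in Corollary 1, which therefore follows from Theorem 1 and Lemma 2. They hold whenever $6\mid m$.

Let $n$ be large. Let $C_1n$ bound the number of columns in each of the three systems. For a large constant $K$, put $C_2=(K+2)C_1+13$, and first suppose $C_2n\le m\le3C_2n$.

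Take $K$ coarse systems, one fine system and one exact system. Fill all but between 2 and 13 of the remaining columns with $O(K)$ fillers.

Permute the rows of the coarse systems and fillers independently at random. A matrix in $\mathcal E$ has mean zero under a random relabelling. Thus, for some choice, their total defect has Frobenius norm at most $C\sqrt K\,n^3$.

Choose the last columns by Lemma 2(iii), so that the parities match those of $S$. With $G=-\Pi S\Pi/2$, we have $YY^T-G\in\Lambda$. The entries of $G-\mu\Pi/2$ are $O(n^2)$. Hence $YY^T-G=E_1+E_2$, with both terms in $\mathcal E$ and

$$\|E_1\|_F\le C\sqrt K\,n^3,\qquad\rho(E_1)\le CKn^{5/2},\qquad\|E_2\|\le n^{2.995}.$$

Here $C$ does not depend on $K$. Fix $K$ with $C/\sqrt K\le\eta$.

Apply Proposition 2 to $-E_1/K$ in each coarse system. The error becomes $O(n^{2.9995})$. Proposition 3 reduces it to at most $n^{1.001}$. The parities are unchanged, so the error still lies in $\Lambda$, and Proposition 4 removes it. The resulting LHD has Gram matrix $G$, and hence squared distance matrix $S$.

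In particular, an equidistant LHD$(n,m')$ exists for some multiple $m'$ of 6 in $[C_2n,2C_2n]$. The conditions (1) are additive in $(S,m,p)$. For $m>3C_2n$, subtract copies of this design's squared distance matrix until the preceding case applies, and juxtapose the designs.

Finally, fix one of the finitely many remaining $n\ge4$. Take $\lfloor m/n!\rfloor-1$ copies of the list of all columns, which has zero defect. Complete the design with the right parities. The error lies in $\Lambda$ and is bounded in terms of $n$. It is therefore cleared by boundedly many switches with $s=1$. For large $m$, the pairs of columns needed occur disjointly among the copies. Enlarging $C_2$ to a suitable $C_0$ completes the proof. ∎

### B.7 Proof of Theorem 2

Call $(p,g)$ *compatible* if $\sum_ag_a=n\nu$ and the last two congruences in (1) hold. For an integer $d\le\mu$, put $\epsilon=\mu-d$ and

$$b_a=\#\{b\ne a:\ d+p_a+p_b\text{ is odd}\},\qquad r_a=(n-1)\epsilon+n(g_a-\nu)-b_a.$$

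If an admissible $S$ has all off-diagonal entries at least $d$, then summing $S_{ab}-d$ over $b\ne a$ shows that $r_a\ge0$.

Conversely, suppose $(p,g)$ is compatible, all $r_a\ge0$, and the largest $r_a$ occurs at least twice. Start with an LHD with parities $p$. Add integer multiples of the matrices $R(a,b;c)$ to its Gram matrix to make the diagonal equal to $g$. This gives an integer matrix $S'$ with the required parities and row sums.

Let $\chi_{ab}$ indicate that $d+p_a+p_b$ is odd. The integers $(S'_{ab}-d-\chi_{ab})/2$, for $a\neq b$, have row sums $r_a/2$. Thus the numbers $r_a/2$ are nonnegative integers with even sum, and none exceeds the sum of the others. They are consequently the degrees of a loopless multigraph. If $t_{ab}$ are its edge multiplicities, then $S_{ab}=d+\chi_{ab}+2t_{ab}$ is admissible.

In every construction below $r_a\le4n$ and $\epsilon\le 2$, so Theorem 1 realizes $S$. For $n\ge12$, the largest $r_a$ occurs at least twice in each construction. It remains to check nonnegativity and to exclude $d^*+1$.

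**Odd $n$.** Any integer vector $g$ with sum $n\nu$ is compatible with a unique $p$. The two classes of $p$ are the parity classes of $g$.

Suppose $\nu\in\mathbb Z$. Taking $g_a=\nu$ attains $d^*$. For $d=d^*+1$, we would have $\epsilon<1$. Then $r_a\ge0$ forces every $g_a\ge\nu$, and hence every $g_a=\nu$. All squared distances would be even, and therefore at least $d^*+2>\mu$. This is impossible.

Suppose instead that $\nu$ has fractional part $\phi\in\{1/3,2/3\}$. Then $3\mid n$ and $\mu\in\mathbb Z$. The value $\epsilon=0$ would force $g_a=\nu$, so it is impossible. For $\epsilon=1$, write $g_a=\lfloor\nu\rfloor+j_a$, where $\sum_aj_a=n\phi$.

- If $d$ is odd, take all $j_a\in\{0,1\}$. Then $r_a$ is $0$ or $2n(1-\phi)$.
- If $d$ is even, take all $j_a\in\{0,2\}$, except for at most one equal to 1. Then all $r_a\ge n/3-2$.

**Even $n=2h$.** Now $g_a-\nu\in-f+2\mathbb Z$, and $p$ need only satisfy $\sum_ap_a\equiv mh$. Also

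$$3\mu\equiv mh,\qquad 3f\equiv m(h+1)\pmod2. \tag{8}$$

If $f\notin\mathbb Z$, then $3\mid n$ and $\mu\in\mathbb Z$. There are three obstructions.

1. If $f>0$, some $g_a-\nu\le-f$. Hence $\epsilon>f$.
2. If $f=0$ and $\epsilon\le1/3$, then all $g_a=\nu$ and $b_a\le(n-1)/3<h-1$. This forces $d$ to be even and $p$ to be constant. So $mh$ is even.
3. If $m$ is even and $f=2/3$, then $\epsilon\ne1$. Otherwise $d$ is odd, and the numbers $(g_a-\nu+f)/2$ are nonnegative integers summing to $n/3$. At least $2n/3$ of them vanish. Each corresponding row must lie in a class of $p$ of size at most $n/3$, which is impossible.

By (8), these obstructions exclude $d^*+1$ in all three even cases.

To attain $d=d^*$, take $g_a-\nu\in\{-f,2-f\}$ with sum zero. Either $\epsilon=f=0$, or $\epsilon-f\ge1/3$.

- If $d$ and $mh$ are even, take $p=0$.
- If $d$ is even and $mh$ is odd, let $p$ indicate one row with largest $g_a$. In this case $f=0$ implies $\epsilon=1$, so that row also has $r_a\ge0$.
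- If $d$ is odd, then $m$ is odd, and (8) gives $\epsilon-f\ge2/3$. Take both classes of $p$ of size $h$. Then $r_a\ge2n/3-2-(h-1)\ge0$. ∎

### B.8 Proof of Corollary 2

By Corollary 1 there is an equidistant LHD$(m,n/2)$. Its Gram matrix is a multiple of $I-J/m$. Use its columns and their level reversals as the $n$ runs of $O$. The columns of $O$ then have equal means and variances, and all correlations are $-1/(m-1)$. This proves (i).

For every multiple $n$ of $2^{t+1}$, Sun et al. (2010) construct a centred orthogonal LHD with $2^t$ columns of the form $(X_0^T,-X_0^T)^T$. Keep $m$ of its columns. By (i), choose an exactly orthogonal $O_0$ with $n/2$ runs, and put $O=(O_0^T,O_0^T)^T$. The two halves cancel in every cross product between $X$ and $O$. This proves (ii). ∎
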